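# A Short Proof of the Linear Optimality Threshold in Witsenhausen's Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Li found a critical control weight $k_c(\sigma)$ for Witsenhausen's scalar Gaussian problem. For positive $k\ge k_c(\sigma)$, a linear pair is the only optimum up to null sets. For $0<k<k_c(\sigma)$, the gain $f(x)/x$ of every optimal encoder, in its right-continuous version, stays between two positive constants for large $|x|$ but converges on neither tail. We give a short, self-contained proof of the whole theorem. Linear optimality follows from one identity, which writes the excess cost as two mean squares plus a relative entropy. Nonconvergence follows from a tail modification and an envelope formula for the conditional cost. The proof needs no optimal transport, semigroup estimates or posterior concentration.

## 1 Introduction

Witsenhausen [1] showed in 1968 that linear control can be suboptimal in a linear quadratic Gaussian problem when two controllers do not share their information. In his example, $X_0\sim\mathcal N(0,\sigma^2)$ and $N\sim\mathcal N(0,1)$ are independent. An *encoder* $f$ moves the state to $X_1=f(X_0)$, and a *decoder* $g$ estimates $X_1$ from $Y=X_1+N$. Given $k,\sigma>0$, a pair of Borel functions is *optimal* if it minimizes

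$$
J(f,g)=k^2\,\mathbb E[(X_1-X_0)^2]+\mathbb E[(X_1-g(Y))^2]. \tag{1}
$$

Optimal pairs exist [1], and changing $f$ or $g$ on a Lebesgue null set does not affect $J$. We call an encoder *canonical* if it is nondecreasing and right-continuous. Every optimal encoder has exactly one canonical version (Lemma 1).

Lu and Li [2] determined the parameters for which the optimum is linear. For all other parameters, they showed that a canonical optimal encoder is not even asymptotically linear, and hence cannot be defined in an o-minimal structure. This paper gives a simpler proof of their theorem.

### 1.1 Contributions

The threshold of [2] is $k_c(\sigma)=0$ for $\sigma\le\frac12$. For $\sigma>\frac12$ it is given by

$$
k_c(\sigma)=(2-q_\sigma)\sqrt{1-q_\sigma^2},\qquad \sigma^2q_\sigma(2-q_\sigma)(1+q_\sigma)^2=1,\quad q_\sigma\in(0,1). \tag{2}
$$

Theorem 1 states that for $k\ge k_c(\sigma)$ the stationary equation

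$$
k^2(1-\alpha)=\frac{\alpha}{(1+\alpha^2\sigma^2)^2} \tag{3}
$$

has exactly one root in $(0,1)$, and that the only optimal pair, up to null sets, is

$$
f_\alpha(x)=\alpha x,\qquad g_\alpha(y)=\frac{\alpha^2\sigma^2}{1+\alpha^2\sigma^2}\,y. \tag{4}
$$

For $k<k_c(\sigma)$, it states that every canonical optimal encoder satisfies

$$
0<\liminf\frac{f(x)}x<\limsup\frac{f(x)}x<\infty \tag{5}
$$

both as $x\to+\infty$ and as $x\to-\infty$. We simplify the proof in three places.

1. **Sufficiency.** The argument in [2] reduces (1) to a transport problem. It then bounds a Fisher information by a Wasserstein distance, using entropy dissipation and Fisher contraction along the Ornstein–Uhlenbeck semigroup, followed by an approximation step. We replace all of this by one use of Jensen's inequality and a completed square (Lemma 4). The resulting identity also gives uniqueness on the critical curve.

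2. **Necessity.** The argument in [2] finds the cost of a distant state by a Laplace analysis of the posterior law. We read this cost directly from the encoder, through the envelope formula (9). One exponential moment of $Y$ then yields both necessary inequalities (Lemmas 2 and 3).

3. **The critical curve.** We compare with a single decreasing function. This removes the case analysis of (3), and uniqueness of its root follows from uniqueness of the optimum.

### 1.2 Related Work

Theorem 1 and Corollary 1 are due to Lu and Li [2]. So is the idea behind Lemma 2, which is to send rare states to a point that the observation almost never reaches. Their revised version [3] asserts only nonlinearity below the curve. It keeps the semigroup proof of sufficiency, which builds on the transport formulation of Wu and Verdú [4] and on estimates of Chewi, Eichinger and Pooladian [5].

Etesami and Touri [6, §2.4] give a short proof that the *decoder* gain $g(y)/y$ has no limit below the curve. They do not prove sufficiency. We use their proof of the decoder's linear growth [6, Lemma 2.1], and we follow them in modifying the encoder on a unit interval. They also report a quantitative nonconvergence theorem of Ganz for both controllers, which we know only through their account [6, §1.4].

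The entropy inequality in Lemma 4 is a linearized form of the classical bound for sending a Gaussian source over a Gaussian channel [7]. Bansal and Başar [8] used that bound to prove linear optimality for costs with no product of the two controls. For the cost (1), bounds of this kind were combined with the triangle inequality in [9, 10] to determine the optimal value within constant factors. The point of Lemma 4 is that the bound gives the exact threshold when both controllers are expanded around (4).

The ingredients of Lemma 1 are standard. Monotonicity of optimal encoders goes back to [1, 4], equation (8) is Tweedie's formula [11], and equation (9) is an instance of the envelope theorem [12]. We prove all three below.

## 2 Necessary Condition

**Notational Convention.** Let $\varphi$ be the standard normal density and let $z_+=\max\{z,0\}$. The letter $C$ denotes positive constants that may change between occurrences. For a given pair $(f,g)$, put

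$$
p(y)=\mathbb E[\varphi(y-X_1)],\qquad R(u)=\mathbb E[(u-g(u+N))^2].
$$

Thus $p>0$ is the density of $Y$, and $J(f,g)=\mathbb E[k^2(X_1-X_0)^2+R(X_1)]$. To a gain $\alpha\in(0,1)$ we attach the numbers

$$
q=\sqrt{1-\alpha},\qquad \rho=\frac{\alpha}{\sqrt{\alpha^2+\sigma^{-2}}},\qquad\text{so that}\quad 1-\rho^2=\frac1{1+\alpha^2\sigma^2}. \tag{6}
$$

We say that $\alpha$ satisfies the *tail condition* if

$$
\sqrt{\alpha^2+\sigma^{-2}}\ge1+q,\qquad\text{or equivalently}\qquad \rho\le1-q. \tag{7}
$$

The two forms agree because $\alpha=(1-q)(1+q)$.

The first lemma uses only that each controller is a best response to the other.

**Lemma 1.** *After changes on null sets, every optimal pair $(f,g)$ has the following properties.*

*(a) The decoder is nondecreasing, $|g(y)|\le C(1+|y|)$, and*

$$
(\log p)'(y)=g(y)-y. \tag{8}
$$

*(b) The encoder is canonical, and the conditional cost $V(x)=k^2(f(x)-x)^2+R(f(x))$ satisfies*

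$$
V(x)=V(0)+2k^2\int_0^x(t-f(t))\,dt\qquad\text{for all }x. \tag{9}
$$

*(c) We have $\limsup_{|x|\to\infty}|f(x)/x-1|<1$.*

*Proof.* (a) The optimal cost is finite, so $\mathbb E[X_1^2]<\infty$. An optimal decoder is a conditional mean, so we may take $g(y)=\mathbb E[X_1\varphi(y-X_1)]/p(y)$. Since $\varphi'$ and $\varphi''$ are bounded, we can differentiate $p$ twice under the expectation. This gives (8) and $g'(y)=\operatorname{Var}(X_1\mid Y=y)\ge0$.

The weight $\varphi(y-X_1)$ is a decreasing function of $(y-X_1)^2$, so these two variables have nonpositive covariance. With Jensen's inequality, this gives

$$
(y-g(y))^2\le\frac{\mathbb E[(y-X_1)^2\varphi(y-X_1)]}{p(y)}\le\mathbb E[(y-X_1)^2].
$$

The growth bound follows. In particular, $R$ is continuous and $R(u)\le M(1+u^2)$ for some $M>0$.

(b) Let $V_*(x)=\inf_u\{k^2(u-x)^2+R(u)\}$. For each rational $u$, the states at which $u$ is strictly cheaper than $f(x)$ form a null set, since otherwise setting $f=u$ there would lower $J$. As $R$ is continuous, $f(x)$ attains the infimum for almost every $x$.

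The function

$$
\Psi(x)=\frac{x^2}2-\frac{V_*(x)}{2k^2}=\sup_u\Big\{ux-\frac{u^2}2-\frac{R(u)}{2k^2}\Big\}
$$

is finite and convex, and any maximizing $u$ is a subgradient at $x$. Hence $f$ agrees almost everywhere with the right derivative of $\Psi$, which is nondecreasing and right-continuous. We take this version, which is the only right-continuous one.

Any $x$ can be approached from the right by points at which $V=V_*$. Since $R$ and $V_*$ are continuous, $V=V_*$ everywhere. Now (9) is the identity $\Psi(x)-\Psi(0)=\int_0^xf(t)\,dt$.

(c) The choice $u=k^2x/(k^2+M)$ gives

$$
k^2(f(x)-x)^2\le V_*(x)\le M+\frac{M}{k^2+M}\,k^2x^2.
$$

Divide by $k^2x^2$ and let $|x|\to\infty$. ∎

**Consequences of Lemma 1.** For the rest of this section, fix an optimal pair as in Lemma 1 and put

$$
\alpha=\limsup_{x\to+\infty}\frac{f(x)}x\in(0,\infty).
$$

We claim that

$$
\mathbb E\big[(1+N^2)\,e^{\lambda Y_+^2/2}\big]<\infty\qquad\text{whenever}\quad 0<\lambda<\frac1{1+\alpha^2\sigma^2}. \tag{10}
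$$

Choose $a>\alpha$ with $\lambda(1+a^2\sigma^2)<1$. Since $f$ is nondecreasing, $f(x)\le a|x|+C$ for all $x$. With $Z=(X_0^2/\sigma^2+N^2)^{1/2}$, the Cauchy–Schwarz inequality gives $Y\le\sqrt{1+a^2\sigma^2}\,Z+C$. Hence $\lambda Y_+^2\le\theta Z^2+C$ for some $\theta<1$. This proves (10), because the density of $(X_0,N)$ is proportional to $e^{-Z^2/2}$.

By (9), a small gain makes distant states expensive. The next lemma bounds the gain from below by offering those states a cheaper action. It does not assume that the gain converges.

**Lemma 2.** *If $\alpha<1$, then $\alpha$ satisfies the tail condition (7).*

*Proof.* Suppose that (7) fails. Then we can choose $b$, $s$ and $\lambda$ with

$$
\max\big\{1,\sqrt{\alpha^2+\sigma^{-2}}\big\}<b<s<1+q,\qquad \frac1{\sigma^2b^2}<\lambda<\frac1{1+\alpha^2\sigma^2}.
$$

For $T>0$, let $B=[T,T+1]$ and define

$$
f_T(x)=\begin{cases}sT,&x\in B,\\ f(x),&x\notin B,\end{cases}\qquad\qquad
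g_T(y)=\begin{cases}y,&y>bT,\\ g(y),&y\le bT.\end{cases}
$$

We compare the two pairs as $T\to\infty$. Put $m_T=\mathbb P(X_0\in B)=e^{-T^2/(2\sigma^2)+O(T)}$.

On $\{X_0\notin B\}$, the cost changes only when $Y>bT$, and the new squared error is then $N^2$. By (10), the total increase on this event is at most

$$
\mathbb E[N^2\mathbf 1_{\{Y>bT\}}]\le Ce^{-\lambda b^2T^2/2}=o(m_T).
$$

Now let $X_0=x\in B$; the following estimates are uniform in $x$. By (9) and the definition of $\alpha$, the old conditional cost is $V(x)\ge(k^2q^2-o(1))T^2$. The new control cost is $(k^2(s-1)^2+o(1))T^2$. The new estimation cost is at most

$$
1+\mathbb E\big[(sT-g(sT+N))^2\,\mathbf 1_{\{N\le-(s-b)T\}}\big].
$$

This is bounded in $T$. Indeed, $T\le|N|/(s-b)$ on the indicated event, so Lemma 1(a) bounds the integrand by $C(1+N^2)$.

Adding the two contributions gives

$$
J(f_T,g_T)-J(f,g)\le m_TT^2\big(k^2(s-1)^2-k^2q^2+o(1)\big).
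$$

Since $0<s-1<q$, the right side is negative for large $T$. This contradicts optimality. ∎

A limiting gain also cannot be too close to $1$. By (9), the estimation error would then be small, and by (8), the tail of $Y$ would be heavier than (10) allows.

**Lemma 3.** *If $f(x)/x\to\alpha$ as $x\to+\infty$, then*

$$
k^2(1-\alpha)\ge\frac{\alpha}{(1+\alpha^2\sigma^2)^2}. \tag{11}
$$

*In particular, $\alpha<1$.*

*Proof.* By (9), $V(x)/x^2\to k^2(1-\alpha)$. Subtracting the control cost gives

$$
R(f(x))/x^2\to k^2\alpha(1-\alpha).
$$

This limit is nonnegative, and we write it as $r^2$ with $r\ge0$.

Fix $a>\alpha$. The event $\{f(x)+N\le ax\}$ has probability tending to $1$. On it, $g(f(x)+N)\le g(ax)$ because $g$ is nondecreasing. Therefore

$$
R(f(x))\ge(1-o(1))\,\big(f(x)-g(ax)\big)_+^2,
$$

which gives $g(ax)\ge(\alpha-r-o(1))x$. Thus $\liminf_{y\to+\infty}g(y)/y\ge(\alpha-r)/a$, and letting $a\downarrow\alpha$ shows that this lower limit is at least $1-r/\alpha$. Integrating (8) yields

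$$
p(y)\ge\exp\Big(-\Big(\frac r\alpha+o(1)\Big)\frac{y^2}2\Big)\qquad\text{as }y\to+\infty.
$$

The expectation in (10) is therefore infinite for every $\lambda>r/\alpha$. Hence $r/\alpha\ge1/(1+\alpha^2\sigma^2)$, and squaring gives (11). ∎

## 3 Sufficient Condition

We now expand an arbitrary pair around a stationary linear pair. Let $\alpha\in(0,1)$ solve (3), and let $q$ and $\rho$ be as in (6), so that $g_\alpha(y)=\rho^2y$. Put $A=k^2+(1-\rho^2)^2$. Equation (3) says that $A\alpha=k^2$, and therefore $Aq^2=(1-\rho^2)^2$.

For any pair $(f,g)$ of finite cost, define $h$ by $g(y)=\rho^2y+(1+\rho)h(y)$, and set

$$
D=X_1-\alpha X_0,\qquad H=h(Y),\qquad W=\alpha X_0-\rho^2Y.
$$

Finite cost makes these three variables square integrable. We compare the joint density $P$ of $(X_0,Y)$ with a function $Q$ built from the decoder:

$$
P(x,y)=\frac1{2\pi\sigma}\exp\Big(-\frac12\Big[\frac{x^2}{\sigma^2}+(y-f(x))^2\Big]\Big),
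$$

$$
Q(x,y)=\frac1{2\pi\sigma}\exp\Big(-\frac12\Big[(1-\rho^2)y^2+\Big(\frac{\alpha x-\rho^2y}{\rho}-h(y)\Big)^2\Big]\Big).
$$

Integrating first in $x$ removes the shift $h(y)$, and shows that $Q$ has total mass $\rho/(\alpha\sigma\sqrt{1-\rho^2})=1$. By Jensen's inequality, the relative entropy

$$
\mathrm{KL}=\mathbb E\Big[\log\frac{P(X_0,Y)}{Q(X_0,Y)}\Big]
$$

is nonnegative.

**Lemma 4.** *Let $\alpha\in(0,1)$ solve (3). Every pair $(f,g)$ of finite cost satisfies*

$$
J(f,g)-J(f_\alpha,g_\alpha)=\big(A-(1+\rho)^2\big)\,\mathbb E[D^2]+(1+\rho)\,\mathbb E[(D-H)^2]+2\rho(1+\rho)\,\mathrm{KL}. \tag{12}
$$

*If $\alpha$ also satisfies the tail condition (7), then $(f_\alpha,g_\alpha)$ is optimal, and it is the only optimal pair up to null sets.*

*Proof.* Since $X_1-\rho^2Y=(1-\rho^2)X_1-\rho^2N$, we have

$$
J(f,g_\alpha)=\mathbb E\big[k^2(X_1-X_0)^2+(1-\rho^2)^2X_1^2\big]+\rho^4.
$$

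The integrand is a quadratic in $X_1$ with leading coefficient $A$ and minimizer $k^2X_0/A=\alpha X_0$. Hence $J(f,g_\alpha)=J(f_\alpha,g_\alpha)+A\,\mathbb E[D^2]$. Replacing $g_\alpha$ by $g$ changes the estimation error from $D+W$ to $D+W-(1+\rho)H$, so

$$
J(f,g)-J(f_\alpha,g_\alpha)=A\,\mathbb E[D^2]-2(1+\rho)\,\mathbb E[HD+HW]+(1+\rho)^2\,\mathbb E[H^2]. \tag{13}
$$

Next we compute $\mathrm{KL}$. Since $\alpha^2/\rho^2=\alpha^2+\sigma^{-2}$,

$$
(1-\rho^2)y^2+\frac{(\alpha x-\rho^2y)^2}{\rho^2}=\frac{x^2}{\sigma^2}+(y-\alpha x)^2.
$$

Together with $Y-\alpha X_0=N+D$, this gives

$$
2\log\frac{P(X_0,Y)}{Q(X_0,Y)}=(N+D)^2-N^2+H^2-\frac2\rho HW.
$$

The noise $N$ is centered and independent of $D$, so

$$
2\,\mathrm{KL}=\mathbb E[D^2]+\mathbb E[H^2]-\frac2\rho\,\mathbb E[HW]. \tag{14}
$$

Eliminating $\mathbb E[HW]$ between (13) and (14) gives (12).

Now assume (7). Then $\sqrt A=(1+\rho)(1-\rho)/q\ge1+\rho$. All three terms on the right of (12) are therefore nonnegative, and $(f_\alpha,g_\alpha)$ is optimal.

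If $(f,g)$ is also optimal, then $\mathrm{KL}=0$ and $D=H$ almost surely. Since $P>0$, this means that $f(x)-\alpha x=h(y)$ for almost every $(x,y)\in\mathbb R^2$. By Fubini's theorem, both sides equal one constant $d$ almost everywhere. Then $\mathbb E[W]=-\rho^2d$, and (14) reads $0=2(1+\rho)d^2$. Hence $d=0$. ∎

The tail condition appears in both Lemma 2 and Lemma 4. It remains to express it in terms of $k$ and $\sigma$. The polynomial $q(2-q)(1+q)^2=2q+3q^2-q^4$ increases strictly from $0$ to $4$ on $[0,1]$, so the root in (2) exists and is unique when $\sigma>\frac12$.

**Definition 1** (critical curve). Let $q_\sigma$ be the root in (2) if $\sigma>\frac12$, and let $q_\sigma=1$ if $\sigma\le\frac12$. In both cases put

$$
k_c(\sigma)=\kappa(q_\sigma),\qquad\text{where}\quad\kappa(q)=(2-q)\sqrt{1-q^2}.
$$

The function $\kappa$ is strictly decreasing on $[0,1]$.

**Theorem 1** (Lu and Li [2]). *Let $k,\sigma>0$.*

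*(i) If $k\ge k_c(\sigma)$, then (3) has exactly one root $\alpha\in(0,1)$. The linear pair (4) is optimal, and it is the only optimal pair up to null sets.*

*(ii) If $k<k_c(\sigma)$, then every canonical optimal encoder satisfies (5), both as $x\to+\infty$ and as $x\to-\infty$.*

*Proof.* For $\alpha\in(0,1)$, put $K(\alpha)=\sqrt\alpha\,(1-\rho^2)/q$. Then (3) says that $k=K(\alpha)$, and (11) says that $k\ge K(\alpha)$. For every $\alpha\in(0,1)$,

$$
q\le q_\sigma\iff\alpha\text{ satisfies (7)}\iff K(\alpha)\ge\kappa(q). \tag{15}
$$

For the first equivalence, square the first form of (7) and use $(1+q)^2-\alpha^2=q(2-q)(1+q)^2$. For the second, write $\rho\le1-q$ as $1-\rho^2\ge q(2-q)$ and multiply by $\sqrt\alpha/q$.

(i) The function $K$ is continuous, with limits $0$ and $\infty$ at the two ends of $(0,1)$. Hence (3) has a root. If some root violated (7), then (15) would give

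$$
k=K(\alpha)<\kappa(q)<\kappa(q_\sigma)=k_c(\sigma).
$$

So every root satisfies (7), and by Lemma 4 every root yields the unique optimal pair. Distinct roots yield distinct encoders, so there is only one root.

(ii) The outer inequalities in (5) follow from Lemma 1(c). Suppose that $f(x)/x\to\alpha$ as $x\to+\infty$. By Lemma 3, $\alpha\in(0,1)$ and $k\ge K(\alpha)$. By Lemma 2, $\alpha$ satisfies (7). Then (15) gives

$$
k\ge K(\alpha)\ge\kappa(q)\ge\kappa(q_\sigma)=k_c(\sigma),
$$

a contradiction. This proves (5) at $+\infty$.

By symmetry, the pair $x\mapsto-f(-x)$, $y\mapsto-g(-y)$ is also optimal. Its encoder is nondecreasing and becomes canonical when each value is replaced by the limit from the right. If $f(x)/x$ converged at $-\infty$, the gain of this canonical encoder would converge at $+\infty$, which we have just excluded. ∎

The consequence for tame geometry follows as in [2].

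**Definition 2** (tameness). An expansion of the ordered real field is *o-minimal* if its definable subsets of $\mathbb R$ are exactly the finite unions of points and intervals. A real function is *tame* if it is definable, allowing real parameters, in such an expansion.

**Corollary 1** (Lu and Li [2]). *If $0<k<k_c(\sigma)$, then no optimal encoder agrees with a tame function almost everywhere on a half-line.*

*Proof.* Suppose that a tame function $\tilde f$ agrees almost everywhere on a half-line with a canonical optimal encoder $f$. By the monotonicity theorem [13, Chapter 3], a tame function on an interval is monotone on each piece of some finite partition into intervals and points. Hence $\tilde f(x)/x$ has a limit in $[-\infty,\infty]$ along the half-line. Since $f$ is right-continuous and equals $\tilde f$ on a dense subset of the half-line, $f(x)/x$ has the same limit. This contradicts (5). ∎

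## 4 Conclusions

For a stationary gain $\alpha$, the threshold of Lu and Li is the point at which the coefficient $A-(1+\rho)^2$ in (12) changes sign. When it is nonnegative, the identity proves that the linear pair is the unique optimum. Below the threshold, Lemmas 2 and 3 place incompatible conditions on any limiting gain.

Because Lemma 2 does not assume convergence, it gives slightly more than the theorem needs. Together with (15), it shows that every canonical optimal encoder satisfies $\limsup_{x\to+\infty}f(x)/x\ge1-q_\sigma^2$, however small the weight $k>0$ is.
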